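# Exact Maximum Likelihood Reconstruction of Cyclic Regulatory Networks from One Genetic Perturbation per Gene

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** One *cis*-expression Quantitative Trait Locus (*cis*-eQTL) per gene is enough to identify a cyclic regulatory network, but the likelihood of such a network is not concave. The EXPLoRE method of Logsdon and Mezey fits a convex program in its place. That program omits a rank constraint which every network satisfies, so its solution need not be a network. We ask when it is one.

**Results:** Without a penalty, the program returns the unique global maximum likelihood network for every nondegenerate data set, although the likelihood can have spurious local maxima. This remains true up to an explicit penalty level, whose constant is optimal. A simple iteration reaches the unpenalized maximum from any positive starting point. With two *cis*-eQTL per gene, the maximum is NP-hard even to approximate. At the usual lasso penalty, for well-conditioned bounded-degree networks of $p$ genes with common *cis*-heritability $h^2$, exactness has a sharp threshold at $n=p/(1-\sqrt{1-h^2})^2$ individuals, whatever the topology.

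## 1 INTRODUCTION

Genetic variation perturbs gene expression, and these perturbations can orient regulatory relationships. Logsdon and Mezey (2010) showed that one known, non-pleiotropic eQTL for each gene determines a linear Gaussian network, even in the presence of feedback. This leaves open whether the best-fitting network can be found from a finite sample.

Likelihood methods for cyclic networks have relied on local optimization. Cai *et al.* (2013) use coordinate ascent for the eQTL model. The accumulation points of the algorithm of Drton *et al.* (2019) are critical points, which need not be global maxima. Statistical guarantees for related penalized estimators assume access to a global optimizer (Hütter and Rigollet, 2020; Khorasani *et al.*, 2026). Two-stage regression avoids the difficulty by giving up the joint likelihood (Chen *et al.*, 2018). General results on semidefinite relaxations give exactness near noiseless or commuting data (Cifuentes *et al.*, 2022; Gilman *et al.*, 2025).

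In this paper, we show that the perturbations which identify the network also make its global maximum likelihood estimate computable. The convex program needed is the one in Step 3 of EXPLoRE. Our result does not assume that the model is true, that the eQTL are strong, or that the loci are unlinked. To our knowledge it is the first such guarantee for this model. We then show that it breaks down with a second eQTL per gene, and we determine the sample size at which it survives a lasso penalty.

The closest antecedent of our exactness argument comes from quantum detection. Kennedy (1973) and Eldar (2003) proved that optimal measurements for linearly independent states are projective, and Lemma 1 uses the same kind of rank argument. Zwiernik *et al.* (2017) used the smallest Wishart eigenvalue to decide when the likelihood of a linear covariance model is well behaved, and that eigenvalue also sets our threshold. The proof of the threshold combines the usual lasso error estimate (Rothman *et al.*, 2008) with a cutoff argument modeled on the Caccioppoli inequality for elliptic equations.

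## 2 THE NETWORK MODEL

Let $Y$ and $X$ be $n\times p$ matrices of expression levels and genotypes, where locus $i$ is the *cis*-eQTL of gene $i$. After each equation is divided by its error standard deviation, the model is

$$Y\Lambda=XB+\mathcal E, \tag{1}$$

where $\mathcal E$ has independent standard normal entries. A *network* is a pair $(\Lambda,B)$ with $\Lambda$ invertible and $B=\mathrm{diag}(b_1,\dots,b_p)$. We choose column signs so that $b_i\ge0$. The effect of gene $j$ on gene $i$ is $-\Lambda_{ji}/\Lambda_{ii}$, and $\Lambda_{ii}=0$ is allowed as a limiting case.

Scale the genotypes so that $X^\top X/n$ has unit diagonal, and put $S=Y^\top Y/n$ and $T=Y^\top X/n$. The columns of $\Lambda$ and $T$ are $\lambda_i$ and $t_i$. We assume throughout that

$$S\succ t_it_i^\top\quad\text{for every } i, \tag{2}$$

which says that the columns of $Y$ together with any one genotype are linearly independent.

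We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise, and $\|M\|_{\infty\to1}=\max_{\|v\|_\infty\le1}\|Mv\|_1$.

## 3 LIKELIHOOD AND RELAXATION

Up to a constant, $2/n$ times the conditional log-likelihood is

$$\ell(\Lambda,B)=\log\det(\Lambda\Lambda^\top)-\sum_i\left(\lambda_i^\top S\lambda_i-2b_it_i^\top\lambda_i+b_i^2\right). \tag{3}$$

The EXPLoRE program, with tuning parameter $2\rho\ge0$, is

$$\begin{aligned}&\text{maximize}&&\log\det K-\langle S,K\rangle+2\langle T,C\rangle-\operatorname{tr}D-2\rho\|C\|_1\\&\text{subject to}&&\Sigma=\begin{pmatrix}K&-C\\-C^\top&D\end{pmatrix}\succeq0,\quad K\succ0,\quad D\text{ diagonal}.\end{aligned}\tag{4}$$

A network gives the feasible point $(K,C,D)=(\Lambda\Lambda^\top,\Lambda B,B^2)$, with value $\ell-2\rho\|\Lambda B\|_1$. Such a point has rank $p$, whereas (4) allows ranks up to $2p$.

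Conversely, take any feasible point. Put $b_i=\sqrt{D_{ii}}$ and $\lambda_i=Ce_i/b_i$, with $\lambda_i=0$ when $b_i=0$. The Schur complement

$$N=K-\sum_i\lambda_i\lambda_i^\top\succeq0$$

is the part of the fitted precision matrix that the regulatory effects read from $C$ leave unexplained.

**Definition of exactness:** A solution of (4) is *exact* if $N=0$.

An exact solution is a network with every $b_i>0$, and it maximizes the penalized likelihood over all networks.

The linear terms in (4) equal $-\langle S,N\rangle$ minus the sum in (3). By (2) they are at most $-c\operatorname{tr}\Sigma$ for some $c>0$. Hence the superlevel sets of (4) are compact, locally uniformly in the data, and a solution exists.

**Lemma 1:** A feasible $\Sigma$ solves (4) if and only if there are a subgradient $Z$ of $\|\cdot\|_1$ at $C$ and a symmetric $P$ with unit diagonal such that, with $H=S-K^{-1}$ and $\tilde T=T-\rho Z$,

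$$\Psi=\begin{pmatrix}H&\tilde T\\\tilde T^\top&P\end{pmatrix}\succeq0,\qquad\Psi\Sigma=0. \tag{5}$$

All solutions share the same $K$, and a matrix $\Psi$ that certifies one solution certifies all of them. Moreover, $H\succ0$ if and only if $\tilde T$ is invertible. In that case the solution is unique and exact.

**Proof:** The point $\Sigma=I$ is strictly feasible, so the Karush–Kuhn–Tucker conditions are necessary and sufficient. They are (5), with $\Psi$ an optimal dual variable. Strict concavity of $\log\det$ makes $K$ unique. Three blocks of $\Psi\Sigma=0$ are

$$HK=\tilde TC^\top,\qquad HC=\tilde TD,\qquad \tilde T^\top C=PD. \tag{6}$$

Since $\Psi\succeq0$, the range of $H$ contains that of $\tilde T$. So $H\succ0$ when $\tilde T$ is invertible.

If $H\succ0$, the first equation shows that $\tilde T$ and $C$ are invertible, and it determines $C$. Substituting it into the second gives $D=C^\top K^{-1}C$. This determines $D$ and is equivalent to $K=CD^{-1}C^\top$, that is, $N=0$. ∎

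For later use, (6) also gives

$$H\lambda_i=b_i\tilde t_i\quad\text{and}\quad \tilde t_i^\top\lambda_i=b_i\qquad\text{whenever }b_i>0. \tag{7}$$

## 4 PERTURBATIONS AND GLOBAL OPTIMALITY

This section contains three theorems. Theorem 1 proves exactness for arbitrary nondegenerate data. Theorem 2 distinguishes the global maximum from the other critical points. Theorem 3 shows that the restriction to one eQTL per gene cannot be removed.

**Theorem 1:** Suppose that $T$ is invertible and $\rho\|T^{-1}\|_{\infty\to1}<1$. Then (4) has a unique solution, which is exact. The network $B=D^{1/2}$, $\Lambda=CD^{-1/2}$ is the unique global maximizer of $\ell-2\rho\|\Lambda B\|_1$. For every $p\ge2$, the constant $1$ cannot be increased.

**Proof:** We use the standard regularity bound for interval matrices (Poljak and Rohn, 1993). If $(T-\rho Z)v=0$ with $\|Z\|_{\max}\le1$, then

$$\|v\|_1=\rho\|T^{-1}Zv\|_1\le\rho\|T^{-1}\|_{\infty\to1}\|v\|_1,$$

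so $v=0$. Thus $\tilde T$ is invertible and Lemma 1 applies. Any maximizing network gives a solution of (4), so it is the stated network.

For sharpness, take $T=\sigma I$ with $0<\sigma<(p+1)^{-1/2}$, so that $\|T^{-1}\|_{\infty\to1}=p/\sigma$. Let $\sigma/p<\rho<\sigma$, and put

$$a=\sigma-\rho,\qquad P=\frac{pI-\mathbf 1\mathbf 1^\top}{p-1},\qquad K=I+\mathbf 1\mathbf 1^\top,\qquad S=K^{-1}+a^2P.$$

Condition (2) holds because $S\succeq I/(p+1)$. Since $PK=P$, the conditions (5) hold with $C=aI$, $D=a^2I$ and $\tilde T=aP$. The matrix $Z$ has unit diagonal, and its other entries equal $a/((p-1)\rho)<1$. Every solution therefore has diagonal $C$ and the non-diagonal matrix $K$ above, so none is exact. ∎

The next result describes the unpenalized estimate. If the loci have correlation matrix $P$, which records their linkage disequilibrium, then model (1) has the moments

$$S=\Lambda^{-\top}(BPB+I)\Lambda^{-1},\qquad T=\Lambda^{-\top}BP. \tag{8}$$

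**Theorem 2:** Let $T$ be invertible. The following are equivalent for a network $(\Lambda,B)$:

1. It is the global maximizer of $\ell$.
2. It is a critical point of $\ell$ and $(\Lambda\Lambda^\top)^{-1}\prec S$.
3. It satisfies (8) for some correlation matrix $P$.

Already for $p=3$, $\ell$ can have a strict local maximum that is not global.

**Proof:** With $H=S-(\Lambda\Lambda^\top)^{-1}$, the critical point equations are $H\Lambda=TB$ and $b_i=t_i^\top\lambda_i$. Statement 1 implies 2 by Theorem 1, Lemma 1 and (7).

Under 2, $B$ is invertible, and

$$P=B^{-1}\Lambda^\top H\Lambda B^{-1}=B^{-1}\Lambda^\top T$$

is positive definite with unit diagonal. This gives 3. Under 3, the matrix $\Psi=J^\top PJ$ with $J=(B\Lambda^{-1}\;\;I)$ satisfies (5), which gives 1.

For the example, let $P$ be the $3\times3$ matrix with unit diagonal and all other entries $-1/2-\epsilon$. Take $T=P$ and $S=I+P$. Condition (2) holds for small $\epsilon$, and $(I,I)$ is a critical point. Maximize over $B$ and write $\Lambda=I+\Delta$, where $\Delta$ has columns $\Delta_i$. The second-order term is

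$$-\tfrac12\|\Delta+\Delta^\top\|_F^2-\sum_i\Delta_i^\top(P-Pe_ie_i^\top P)\Delta_i .$$

At $\epsilon=0$ every term is nonpositive. The total vanishes only if $\Delta$ is skew-symmetric and $\Delta_i\in\operatorname{span}(\mathbf 1,e_i)$ for each $i$. Then the off-diagonal entries of column $i$ have a common value $c_i$, with $c_i=-c_j$ for all $i\ne j$. This forces $\Delta=0$.

The form is therefore negative definite, and it remains so for small $\epsilon>0$. But then $T$ is invertible and $H=P$ has the eigenvalue $-2\epsilon$, so statement 2 fails. ∎

Thus a critical point is the global maximum precisely when its fitted residual covariance lies below the total covariance of expression. Theorem 2 also shows that every nondegenerate pair $(S,T)$ is reproduced by exactly one network and one linkage disequilibrium matrix.

We now let each gene have two *cis*-eQTL, each acting directly on that gene alone. This only adds identifying information, but it changes the computational problem.

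**Theorem 3:** There is $\epsilon_0>0$ such that, with two *cis*-eQTL per gene, approximating the maximum of $\ell$ to within $\epsilon_0p$ is NP-hard. This holds for rational positive definite covariance matrices in which $S=I$ and the $2p$ loci are uncorrelated with unit variance.

**Proof:** We first bound the one-locus maximum $V(T)$ when $S=I$ and $T^\top T=(I+A)/4$, where $A$ has zero diagonal and $-I\preceq A\preceq3I$. Put $V_0=p(\log\frac43-1)$ and $P=I+\frac47A\succ0$. Completing the square gives

$$2\operatorname{tr}(BT^\top\Lambda)-\operatorname{tr}(BPB)\le\operatorname{tr}(\Lambda^\top TP^{-1}T^\top\Lambda).$$

Here $\operatorname{tr}(BPB)=\sum_ib_i^2$ and $P-T^\top T=\frac34(I+\frac37A)\succ0$. Maximizing the resulting bound on (3) over $\Lambda$, and using $\operatorname{tr}A=0$, yields

$$V(T)\le-p+\log\frac{\det P}{\det(P-T^\top T)}=V_0-\operatorname{tr}g(A),\qquad g(a)=\frac a7-\log\frac{7+4a}{7+3a}. \tag{9}$$

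The function $g$ is strongly convex on $[-1,3]$, and $g(a)=a^2/14+O(|a|^3)$.

In the other direction, substitute $B=I/\sqrt3$ and $\Lambda=\frac4{\sqrt3}T(I-\frac37A)$ into (3). An eigenvalue $a$ of $A$ contributes

$$\log z-z+\tfrac23(1+a)(1-\tfrac37a)-\tfrac13,\qquad z=\tfrac43(1+a)(1-\tfrac37a)^2 .$$

Expanding to second order gives, for $\|A\|\le1/2$,

$$V(T)\ge V_0-\tfrac1{14}\|A\|_F^2-O(p\|A\|^3). \tag{10}$$

Now take a 3-regular graph on $q$ vertices with adjacency matrix $M$. Let $\mu$ be the least number of edges left uncut by a bipartition. For some $\epsilon_1>0$, approximating $\mu$ to within $\epsilon_1q$ is NP-hard (Berman and Karpinski, 1999).

For a large constant integer $m$, put $\delta=2m/(m^2+3)$ and $\theta=(m^2-3)/(m^2+3)$, so that $\theta^2+3\delta^2=1$. Create genes $v^+$ and $v^-$ for each vertex $v$, so that $p=2q$. Give the two loci of $v^\pm$ the following covariance vectors with expression:

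$$\tfrac12\big((\theta I\pm\delta M)e_v,\;0\big),\qquad\tfrac12\big(0,\;e_v\big)\qquad\text{in }\mathbb R^q\oplus\mathbb R^q .$$

The matrix of all $2p$ vectors has squared norm at most $1/2+O(\delta^2)<1$, so the joint covariance matrix is positive definite.

Write the two eQTL effects on $v^\pm$ as a nonnegative multiple of $(\cos\alpha_v^\pm,\sin\alpha_v^\pm)$. For fixed angles the problem is a one-locus problem of the form just considered. Put $x_v^\pm=\cos^2\alpha_v^\pm$. Split $A=A_1+A_2$, where $A_1$ contains the entries linking $v^+$ to $v^-$. These entries are

$$r_v=\cos(\alpha_v^+-\alpha_v^-)+O(\delta^2).$$

For $v\ne w$ and signs $\sigma,\tau$, the entry of $A_2$ linking $v^\sigma$ to $w^\tau$ is

$$\cos\alpha_v^\sigma\cos\alpha_w^\tau\,\big[(\sigma+\tau)\theta\delta M+\sigma\tau\delta^2M^2\big]_{vw}.$$

Hence $\|A_2\|=O(\delta)$ and

$$\|A_2\|_F^2=8\delta^2\sum_{\text{edges }vw}(x_v^+x_w^++x_v^-x_w^-)+O(p\delta^3). \tag{11}$$

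An optimal cut gives angles in $\{0,\pi/2\}$ with $x_v^-=1-x_v^+$. Then $A_1=0$ and the sum in (11) equals $\mu$. By (10), the maximum is at least $V_0-\frac47\delta^2\mu-O(p\delta^3)$.

For arbitrary angles, the identity $\cos^2\alpha+\cos^2\alpha'-1=\cos(\alpha-\alpha')\cos(\alpha+\alpha')$ gives $|x_v^++x_v^--1|\le|r_v|+O(\delta^2)$. The function $\sum_{vw}[x_vx_w+(1-x_v)(1-x_w)]$ is multilinear, so its minimum on the unit cube is $\mu$. The sum in (11) is therefore at least $\mu-O(\sqrt p\,\|A_1\|_F+p\delta^2)$.

Strong convexity of $g$ passes to its trace function, so for some $c>0$,

$$\operatorname{tr}g(A)\ge\operatorname{tr}g(A_2)+\langle g'(A_2),A_1\rangle+c\|A_1\|_F^2 .$$

Since $\|g'(A_2)-A_2/7\|=O(\delta^2)$ and $\langle A_2,A_1\rangle=0$, we obtain

$$\operatorname{tr}g(A)\ge\tfrac47\delta^2\mu-O(p\delta^3)-O(\delta^2\sqrt p)\|A_1\|_F+c\|A_1\|_F^2\ge\tfrac47\delta^2\mu-O(p\delta^3).$$

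By (9), the maximum equals $V_0-\frac47\delta^2\mu+O(p\delta^3)$, with an absolute implied constant. Fix $\delta$ small relative to $\epsilon_1$, and then $\epsilon_0$ small relative to $\delta^2\epsilon_1$. An approximation to within $\epsilon_0p$ then gives $\mu$ to within $\epsilon_1q$. ∎

## 5 A GLOBALLY CONVERGENT ALGORITHM

Program (4) can be solved to any accuracy in polynomial time (Vandenberghe *et al.*, 1998), but it has order $p^2$ variables. When $\rho=0$ and $T$ is invertible, one $p\times p$ singular value decomposition per iteration is enough. The scheme below resembles fixed-point iterations used in quantum detection (Ježek *et al.*, 2002).

**Step 1: Initialization:** Put $T_*=S^{-1/2}T$ and choose any $b_1,\dots,b_p>0$.

**Step 2: Regulatory effects:** Compute the decomposition $T_*B=U\operatorname{diag}(\sigma_j)V^\top$, and set

$$\Lambda=S^{-1/2}U\operatorname{diag}(f(\sigma_j))V^\top,\qquad f(\sigma)=\tfrac12\big(\sigma+\sqrt{\sigma^2+4}\big).$$

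**Step 3: eQTL effects:** Replace each $b_i$ by $b_i^+=t_i^\top\lambda_i$, and return to Step 2.

**Theorem 4:** The iterates converge to the global maximizer of $\ell$.

**Proof:** Let $x_j$ be the singular values of $S^{1/2}\Lambda$. By von Neumann's trace inequality, the part of (3) that depends on $\Lambda$ is at most $\sum_j(2\log x_j-x_j^2+2\sigma_jx_j)$. This is largest at $x_j=f(\sigma_j)$, so Step 2 maximizes $\ell$ over $\Lambda$. Step 3 increases $\ell$ by $\sum_i(b_i^+-b_i)^2$.

Let $\sigma_0>0$ be the smallest singular value of $T_*$. Since $f\ge1$ and the square root is operator monotone,

$$BT^\top\Lambda=V\operatorname{diag}(\sigma_jf(\sigma_j))V^\top\succeq(BT_*^\top T_*B)^{1/2}\succeq\sigma_0B .$$

Comparing diagonal entries gives $b_i^+\ge\sigma_0$. The iterates therefore stay in a compact set on which $B$ is invertible and the updates are continuous.

The values of $\ell$ converge, so every limit point has $b^+=b$ and is a critical point. There all $\sigma_j>0$, so all $f(\sigma_j)>1$, which means $(\Lambda\Lambda^\top)^{-1}\prec S$. By Theorem 2, every limit point is the global maximizer. ∎

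## 6 SAMPLE SIZE ANALYSIS

For large well-conditioned networks, Theorem 1 covers penalties of order $1/p$. Sparse estimation calls for the larger penalty $\sqrt{\log p/n}$. Theorem 5 settles exactness in that regime, and Lemma 2 supplies its main estimate.

Fix $k\ge1$, $b>0$ and $\gamma\in(0,1)$, and let $p\to\infty$ with $p/n\to\gamma$. The data come from a network $(\Lambda_0,bI)$. We assume that $\Lambda_0$ has at most $k$ nonzero entries in each row and column, and that its singular values lie in $[1/k,k]$. Its cycles are unrestricted.

The genotypes are independent draws from a fixed bounded distribution with mean zero and variance one, and they are independent of the errors. Means are treated as known. The *cis*-heritability $h^2=b^2/(1+b^2)$ is the share of a gene's own input variance, eQTL plus error, that is due to its eQTL.

**Theorem 5:** Put $\gamma_*=(1-\sqrt{1-h^2})^2$. There is a constant $a_0$, depending only on $k,b,\gamma$ and the genotype distribution, such that the following hold with probability tending to one whenever

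$$a_0\sqrt{\log p/n}\le\rho=o(\log p/\sqrt n).$$

1. If $\gamma<\gamma_*$, then (4) has a unique solution, it is exact, and $\|\Lambda-\Lambda_0\|+\|B-bI\|=o(1)$.
2. If $\gamma>\gamma_*$, then no solution is exact. Every solution has $\operatorname{tr}N\ge cp$ for a constant $c>0$.

The difficulty in statement 1 is that the usual Frobenius error bound, of order $\rho\sqrt p$, diverges. We show that the error is too spread out to affect the operator norm. Write

$$S_0=(1+b^2)(\Lambda_0\Lambda_0^\top)^{-1},\qquad T_0=b\Lambda_0^{-\top},\qquad G=\Lambda_0^\top S\Lambda_0 .$$

The following lemma is deterministic. In it, $\lesssim$ and $O(\cdot)$ hide constants depending only on $k,b,\eta$.

**Lemma 2:** For $0<\eta\le b^2$ there are $r,\epsilon>0$ with the following property for all large $p$. Suppose that $0<\rho\le\log p/\sqrt p$, that $G\succeq(1+\eta)I$, and that

$$\|S-S_0\|_{\max}\le\epsilon\rho,\qquad\|T-T_0\|_{\max}\le\epsilon\rho. \tag{12}$$

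If an exact solution has $\|\Lambda-\Lambda_0\|+\|B-bI\|\le r$, then

$$\|\Lambda-\Lambda_0\|+\|B-bI\|\lesssim\rho\sqrt p/\log p .$$

**Proof:** Put $E=\Lambda-\Lambda_0$, with columns $E_i$. Put $\beta=B-bI$ and $\Xi=\rho Z-(T-T_0)$. Equations (7) become

$$\begin{aligned}S_0E+\Lambda_0^{-\top}E^\top\Lambda_0^{-\top}-T_0\beta&=R-\Xi B-(S-S_0)\Lambda,\\ \beta-\operatorname{diag}(E^\top T_0)&=-\operatorname{diag}(\Lambda^\top\Xi),\end{aligned}\tag{13}$$

where $R^\top=\Lambda_0^{-1}E\Lambda^{-1}E\Lambda_0^{-1}$ and $\operatorname{diag}$ keeps the diagonal part.

Let $\phi$ be a diagonal matrix with entries $\phi_i\in[0,1]$, such that $\phi_i=0$ whenever $\|E_i\|_1>1$. For any matrix $M$, write $M'=M-\phi M\phi$. This operation multiplies entry $(j,i)$ by $w_{ji}=1-\phi_j\phi_i$. Note that $1-\phi_i\le w_{ji}$ and $w_{ii}\le2w_{ji}$. Define

$$x=\|E'\|_F+\|\beta'\|_F,\qquad x_0=\|E\|_F+\|\beta\|_F,\qquad y=\sum_{j,i}w_{ji}^2|E_{ji}| .$$

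Let $\kappa=\|\Lambda_0\phi-\phi\Lambda_0\|$, and let $s$ count the nonzero entries of $\Lambda_0$ at which $w_{ji}\ne0$. We claim that

$$x^2+\rho y\lesssim x\,(\kappa x_0+\rho\sqrt s). \tag{14}$$

To prove this, apply $M\mapsto M'$ to the two equations in (13), take inner products with $E'$ and $\beta'$ respectively, and add. We estimate the four resulting contributions.

*Left side.* The operation commutes with transposition and with $\operatorname{diag}$. Also $(AM)'-AM'=(A\phi-\phi A)M\phi$, and similarly for right multiplication. The matrices $S_0$, $T_0$ and $\Lambda_0^{-\top}$ commute with $\phi$ up to $O(\kappa)$ in operator norm. With $\Delta=\Lambda_0^{-1}E'$, the left side is therefore

$$\tfrac12\|\Delta+\Delta^\top\|_F^2+b^2\sum_{j\ne i}\Delta_{ji}^2+\sum_i(b\Delta_{ii}-\beta'_{ii})^2+O(\kappa x_0x).$$

*Remainder.* We have $\|R'\|_F\le\|(I-\phi)R\|_F+\|R(I-\phi)\|_F$. In each term, commute $I-\phi$ past the outer inverse of $\Lambda_0$, and bound the farther factor $E$ by $r$ in operator norm. Both $\|(I-\phi)E\|_F$ and $\|E(I-\phi)\|_F$ are at most $x$. The contribution of $R$ is thus $O(rx(x+\kappa x_0))$.

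*Penalty.* The terms containing $\Xi$ contribute

$$-\sum_{j,i}\Xi_{ji}\left(w_{ji}^2E_{ji}b_i+w_{ii}^2\Lambda_{ji}\beta_{ii}\right).$$

Off the support of $\Lambda_0$, we have $\Lambda_{ji}=E_{ji}$ and $\Xi_{ji}E_{ji}\ge(1-\epsilon)\rho|E_{ji}|$. We also have $w_{ji}^2b_i+w_{ii}^2\beta_{ii}\ge(b-5r)w_{ji}^2$. On the support, use $|\Xi_{ji}|\le2\rho$ and the Cauchy–Schwarz inequality. For small $r$ and $\epsilon$, the total is at most $-\frac b2\rho y+O(\rho\sqrt s\,x)$.

*Sampling error.* The entries of $(S-S_0)\Lambda_0$ are $O(\epsilon\rho)$. So are those of $(S-S_0)E_i$ when $\phi_i\ne0$. Together these contribute $O(\epsilon\rho y)$.

A column with $\phi_i=0$ has all weights equal to one, and its remaining contribution is $-E_i^\top(S-S_0)E_i$. Write $E_i=\Delta_{ii}\Lambda_0e_i+\Lambda_0u$, where $u_i=0$ and $u_j=\Delta_{ji}$ otherwise. Since $|\Delta_{ii}|\lesssim\min(1,\|E_i\|_1)$,

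$$-E_i^\top(S-S_0)E_i=u^\top\big((1+b^2)I-G\big)u+O(\epsilon\rho\|E_i\|_1).$$

The whole sampling error therefore contributes at most $(b^2-\eta)\sum_{j\ne i}\Delta_{ji}^2+O(\epsilon\rho y)$.

Move this last sum to the left side. The quadratic terms there are then at least

$$2\sum_i\Delta_{ii}^2+\eta\sum_{j\ne i}\Delta_{ji}^2+\sum_i(b\Delta_{ii}-\beta'_{ii})^2\gtrsim x^2 .$$

For small $r$ and $\epsilon$, the terms $O(rx^2)$ and $O(\epsilon\rho y)$ are absorbed. This proves (14).

We use (14) twice. The choice $\phi=0$ has $\kappa=0$ and $s\le kp$, and it gives

$$x_0\lesssim\rho\sqrt p,\qquad\|E\|_1\lesssim\rho p. \tag{15}$$

Next choose unit vectors $u,v$ with $u^\top Ev=\|E\|$. Let $\mathcal U$ consist of one index maximizing $|\beta_{jj}|$, together with all $j$ such that

$$|u_j|>p^{-1/3},\qquad|v_j|>p^{-1/3},\qquad\text{or}\qquad\|E_j\|_1>1 .$$

By (15), $|\mathcal U|\lesssim p^{2/3}$. Measure distance in the undirected graph underlying $\Lambda_0$, which has degree at most $2k$, and set

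$$\phi_j=\min\{1,\operatorname{dist}(j,\mathcal U)/L\},\qquad L=\left\lfloor\frac{\log p}{6\log(2k+1)}\right\rfloor .$$

Then $s\lesssim|\mathcal U|(2k+1)^L\lesssim p^{5/6}$. The commutator of $\Lambda_0$ and $\phi$ has at most $k$ nonzero entries in each row and column, each at most $k/L$ in size. Hence $\kappa\lesssim1/\log p$.

Now (14) and (15) give $x\lesssim\rho\sqrt p/\log p$. By the choice of $\mathcal U$, we have $\|\beta\|\le x$ and

$$\|E\|=u^\top E'v+(\phi u)^\top E(\phi v)\le x+p^{-2/3}\|E\|_1\lesssim\rho\sqrt p/\log p .\qquad∎$$

**Proof of Theorem 5:** We use three standard facts.

- **(a)** For any fixed $\epsilon>0$, (12) holds with probability tending to one if $a_0$ is large enough. This is Bernstein's inequality with a union bound. The same bound controls the rescaling of the genotypes.
- **(b)** The matrix $G/(1+b^2)$ is a sample second-moment matrix of independent, identically distributed, standardized entries with finite fourth moment. Its limiting spectral distribution has support $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$, and its extreme eigenvalues converge to the endpoints (Marchenko and Pastur, 1967; Bai and Yin, 1993).
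- **(c)** For $m+t\le n$, an $m\times m$ principal submatrix of $S-S_0$ has norm $O(\sqrt{(m+t)/n})$ with probability at least $1-2e^{-t}$ (Vershynin, 2012, Theorem 5.39 and Remark 5.40). If $m=o(p)$, a union bound shows that all such submatrices have norm $o(1)$ with probability tending to one.

Note that $(1+b^2)(1-\sqrt\gamma)^2$ is greater than one when $\gamma<\gamma_*$ and less than one when $\gamma>\gamma_*$.

*Statement 1.* By (b), $G\succeq(1+\eta)I$ for a fixed $\eta\in(0,b^2]$. Take $r$ and $\epsilon$ from Lemma 2. Decrease $r$ so that $r<b$ and

$$\|\Lambda-\Lambda_0\|\le r\quad\text{implies}\quad\Lambda_0^\top(\Lambda\Lambda^\top)^{-1}\Lambda_0\prec(1+\eta)I. \tag{16}$$

For $\tau\in[0,1]$, consider (4) with data $(1-\tau)(S_0,T_0)+\tau(S,T)$ and penalty $\tau\rho$. Condition (2) is convex in $(S,T)$, so it holds along this path. The hypotheses of Lemma 2 hold for every $\tau>0$.

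Let $\mathcal T$ be the set of $\tau$ for which there is an exact solution with $\|\Lambda-\Lambda_0\|+\|B-bI\|\le r$. It contains $0$ by Theorem 2 with $P=I$, and it is closed by compactness.

Let $\tau\in\mathcal T$. By (16), $H\succ0$, so the solution at $\tau$ is unique. For large $p$ it lies within $r/2$ of the truth, by Lemma 2 if $\tau>0$ and trivially if $\tau=0$. Uniqueness and compactness of the superlevel sets imply that all solutions at nearby parameters are close to this one. They too have $H\succ0$, so they are exact by Lemma 1, and they lie within $r$ of the truth.

Thus $\mathcal T$ is also open, and $1\in\mathcal T$. Lemma 2 gives the error bound.

*Statement 2.* Take any solution and put $W=\Lambda_0^\top K^{-1}\Lambda_0$. From $\Psi\succeq0$ we have $H\succeq\tilde t_i\tilde t_i^\top$. Using (12) with $\epsilon=1/2$, this gives

$$W\preceq G,\qquad W_{ii}\le G_{ii}-(e_i^\top\Lambda_0^\top\tilde t_i)^2=1+O(\rho).$$

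By (b), for some $\eta>0$ at least $\eta p$ eigenvalues of $G$, and hence of $W$, are below $1-\eta$. Summing the identity $1/w=2-w+(1-w)^2/w$ over the eigenvalues of $W$ gives

$$\operatorname{tr}W^{-1}\ge(1+\eta^3-o(1))p. \tag{17}$$

Put $v_i=\Lambda_0^{-1}\lambda_i$. We show that $|v_i|^2\le1+o(1)$ uniformly in $i$. This is trivial if $b_i=0$. Otherwise (7) and (12) give

$$0<b_i=t_i^\top\lambda_i-\rho\|\lambda_i\|_1\le b|v_i|-\tfrac\rho2\|\lambda_i\|_1 .$$

In particular $\|\lambda_i\|_1=O(|\lambda_i|/\rho)$. Let $m=\lceil p/\sqrt{\log p}\rceil$. The part of $\lambda_i$ outside its $m$ largest entries has length at most $\|\lambda_i\|_1/\sqrt m=o(|\lambda_i|)$. By (c) and the bound $\|S\|=O(1)$ from (b),

$$\lambda_i^\top S\lambda_i=(1+b^2+o(1))|v_i|^2 .$$

On the other hand, (7) and $K\succeq\lambda_i\lambda_i^\top$ give

$$\lambda_i^\top S\lambda_i=\lambda_i^\top K^{-1}\lambda_i+b_i^2\le1+b^2|v_i|^2 .$$

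Together these prove the bound on $|v_i|^2$. With (17),

$$k^2\operatorname{tr}N\ge\operatorname{tr}(\Lambda_0^{-1}N\Lambda_0^{-\top})=\operatorname{tr}W^{-1}-\sum_i|v_i|^2\ge(\eta^3-o(1))p .\qquad∎$$

## 7 DISCUSSION

Lemma 1 gives a check that can be applied to any EXPLoRE fit, at any penalty. If $S-K^{-1}$ is positive definite, the output is the unique global maximizer of the penalized network likelihood. The check requires one eigenvalue calculation.

Theorem 5 indicates when this check will succeed. For $h^2=0.8$, $0.5$ and $0.2$, the thresholds are about $3.3$, $11.7$ and $89.7$ individuals per gene. Above the threshold, $C$ converges to $b\Lambda_0$ uniformly over its entries. If the nonzero entries of $\Lambda_0$ are bounded away from zero, a fixed cutoff on $C$ then recovers the whole directed graph. This supports the practice of thresholding the fit, which Logsdon and Mezey adopted on empirical grounds. It needs no irrepresentability condition of the kind used for the graphical lasso (Ravikumar *et al.*, 2011).

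The results have limits. Theorem 1 optimizes over all topologies at once, and it does not cover the likelihood restricted to a prescribed sparse graph. Theorem 3 is a worst-case statement. Theorem 5 is asymptotic and assumes independent loci, equal heritabilities and bounded degree. Its second statement shows that the effects read from $C$ fail to explain $K$, but it does not exclude a solution of rank $p$ in which some eQTL effects are zero. Such a solution would carry no information in $C$ about the regulators of those genes. We have not studied finite-sample performance numerically.

## 8 CONCLUSION

With one *cis*-eQTL per gene, the global maximum likelihood cyclic network is the solution of a convex program for every nondegenerate data set. With two, the problem is NP-hard. Under a lasso penalty, the convex program remains exact for bounded-degree networks above a sharp sample size threshold, which depends only on the number of genes and their *cis*-heritability.
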